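\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\bf Scheduling unit-length jobs with bipartite incompatibility graphs of degree at most four: ratio $3/2$ on a fixed number of uniform machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of finding a shortest schedule for $n$ identical jobs on a fixed number $m\ge3$ of uniform machines with speeds $s_1\ge\dots\ge s_m$. Jobs adjacent in a given bipartite graph of degree at most 4 must go to different machines. The best approximation ratio known so far is 2. We give a polynomial $3/2$-approximation algorithm for arbitrary speeds; on four machines it takes $O(n^{1.5}\log^4n)$ time. For $m=4$ and $s_2=s_3=s_4$ we find an optimal schedule in $O(n^{1.5})$ time for every $s_1\ge s_2$, which removes the assumption $s_1\ge12s_2$ of Furma\'nczyk and Kubale. We also prove that the problem is NP-hard, and that any constant ratio below $3/2$ would give a constant-factor approximation for the carving-width of cubic graphs. By a recent preprint of Bonnet, the ratio $3/2$ is therefore best possible unless $\mathrm P=\mathrm{NP}$. We derive the same conclusion, independently, from the Small-Set Expansion Hypothesis.
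\end{abstract}

\section{Introduction}

Suppose that a laboratory has to test a batch of samples, some acidic and some alkaline, and that it owns four analyzers of different throughput. Each sample reacts with at most four samples of the other kind. An analyzer keeps traces of everything it has tested, so two samples that react must not be sent to the same one. How should the batch be divided if the results are wanted as early as possible?

In scheduling terms, there are $n$ unit-length jobs and $m$ uniform machines $M_1,\dots,M_m$. The speeds $s_1\ge\dots\ge s_m>0$ are part of the input, while $m$ is fixed. The jobs are the vertices of an \emph{incompatibility graph} $G$, which we assume to be \emph{bisubquartic}, that is, bipartite with maximum degree $\Delta(G)\le4$. Isolated vertices are allowed. A schedule is a partition of $V(G)$ into independent sets $I_1,\dots,I_m$, where $I_i$ is the load of $M_i$. Its length is $C_{\max}=\max_i|I_i|/s_i$, and $C^*_{\max}$ is the least possible length. The problem is denoted by $Qm|p_j=1,G=bisubquartic|C_{\max}$.

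Incompatible jobs on identical machines were studied by Bodlaender, Jansen and Woeginger \cite{bjw}. For uniform machines there are results on cubic graphs \cite{cubic} and on complete multipartite graphs \cite{ptk}. Our problem, with $m=4$, was introduced by Furma\'nczyk and Kubale \cite{fk}. They solved it exactly when $s_1\ge12s_2$ and $s_2=s_3=s_4$, within a factor of 2 when $s_1\ge2s_2$ and $s_2=s_3=s_4$, and within $32/15$ when $s_3=s_4$. Pikies and Kubale \cite{pk} then obtained ratio 2 for arbitrary speeds, and we know of no later improvement. Some restriction on $G$ is needed: Pikies and Furma\'nczyk \cite{pf} showed that for general bipartite graphs and $m\ge3$ no ratio $O(n^{1/2-\varepsilon})$ is attainable unless $\mathrm P=\mathrm{NP}$. The hardness proofs in \cite{fk,pf} place no bound on the degree.

We proceed as follows. In Section~\ref{hard} we prove that the problem is NP-hard for bisubquartic graphs. We also show that no constant ratio below $3/2$ is attainable unless $\mathrm P=\mathrm{NP}$; this uses either a theorem from the preprint \cite{bonnet} or the Small-Set Expansion Hypothesis. In Section~\ref{exact} we solve the four-machine case $s_2=s_3=s_4$ exactly. Section~\ref{apx} contains the main result, a $3/2$-approximation algorithm for arbitrary speeds and every fixed $m\ge3$. We close with some open questions.

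\section{Hardness proofs}\label{hard}

We first collect the notions used throughout the paper. A coloring is of \emph{type} $[n_1,\dots,n_m]$ if these are the sizes of its classes, and it \emph{fits} $(k_1,\dots,k_m)$ if $n_i\le k_i$ for all $i$. We write $\alpha(G)$ for the independence number and $\tau=n-\alpha(G)$ for the size of a minimum vertex cover. In a bisubquartic graph such a cover can be found in $O(n^{1.5})$ time by matching \cite{hk}. If there are no isolated vertices, then $\alpha(G)\le4\tau$, so $\alpha(G)\le4n/5$. Arithmetic operations on speeds are counted as single steps.

For a multigraph $H$ and $U\subseteq V(H)$, let $\partial U$ be the set of edges with exactly one end in $U$. Given nonnegative integer vertex weights $\omega$, not all zero, put
\[
\mu(U)=\omega(U)/\omega(V(H)),\qquad \beta(U)=\max\{\mu(U),1-\mu(U)\}.
\]
The \texttt{Minimum Bisection} problem asks whether a graph has a set $U$ containing exactly half of its vertices with $|\partial U|\le\kappa$. It is NP-complete \cite{gjs}. A \emph{carving} of $H$ is the family of all sets obtained by dividing $V(H)$ into two nonempty parts, and dividing the parts again, until only singletons remain. Its width is the largest $|\partial X|$ over its members $X$. The \emph{carving-width} of $H$ is the least width of a carving.

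All our lower bounds come from one construction. It uses the standard device of replacing a vertex by a well-connected graph of small degree. Here the two sides of that graph have sizes in ratio nearly $3:1$.

\begin{lemma}\label{gadget}
Fix $m\ge3$. Given a loopless multigraph $H$, weights $\omega$ and positive integers $\kappa,t$, all numbers in unary, one can construct in polynomial time a scheduling instance with a bisubquartic graph and speeds $s_1=s_2\ge s_3=\dots=s_m$ such that:
\begin{enumerate}
\item[(i)] if $|\partial U|\le(m-2)\kappa$, then $C^*_{\max}\le\frac12+\beta(U)+\frac1t$;
\item[(ii)] from a schedule of length $T\le2$ one can compute in polynomial time a set $U$ with $|\partial U|\le(m-2)\kappa T$ and $\frac12+\beta(U)\le T+\frac1t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $D=2m\kappa$, $e=2|E(H)|+|V(H)|$ and $L=t(4D+e)$. For each $v\in V(H)$ take an array of \emph{black} vertices with $R_v=L\omega(v)+\deg v+1$ rows and $L$ columns. Join consecutive vertices in every row, and also in each of the first $D$ columns. For every edge $uv$ of $H$ add a \emph{link}, which is an edge from the last vertex of a row of $u$ to the last vertex of a row of $v$. Use each row for at most one link. Finally, subdivide every edge once and attach leaves to the black vertices until they all have degree 4. Call the subdividing vertices and the leaves \emph{white}. The resulting graph $G$ is bisubquartic. With $R=\sum_vR_v\ge L$, set
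\[
s_1=s_2=2RL,\qquad s_3=\dots=s_m=\kappa .
\]

The \emph{block} of a row is the tree formed by its $L$ black vertices and their $3L+1$ white neighbors. Every vertex of $G$ lies in one or two blocks, and each block has at least $3L-2D$ white vertices that lie in no other block. Put $\nu(U)=\sum_{v\in U}R_v/R$. Since $R=L\omega(V(H))+e$, we have $|\nu(U)-\mu(U)|\le e/L$.

(i) Distribute the middle vertices of the links corresponding to $\partial U$ among $M_3,\dots,M_m$, at most $\kappa$ to each. These machines finish by time 1. What remains of the blocks of $U$ is disconnected from what remains of the other blocks. In the former, assign white vertices to $M_1$ and black ones to $M_2$; in the latter do the opposite. Then $M_1$ finishes by time
\[
\frac{\nu(U)R(3L+1)+(1-\nu(U))RL}{2RL}\le\frac12+\nu(U)+\frac1{2L}\le\frac12+\mu(U)+\frac1t .
\]
The same holds for $M_2$ with $1-\mu(U)$ in place of $\mu(U)$.

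(ii) Let $S$ be the set of jobs on $M_3,\dots,M_m$, so $|S|\le(m-2)\kappa T<D$. In a connected subgraph of $G-S$ the black vertices are all on one of $M_1,M_2$, and the white ones are on the other. In each array one of the first $D$ subdivided columns avoids $S$. Choose such a column, and put $v$ into $U$ if the black vertices of its chosen column are on $M_2$.

For an edge of $\partial U$, consider the subdivided path formed by its link and the two rows it joins. This path has black vertices on both $M_1$ and $M_2$, so it meets $S$. These paths are disjoint, and hence $|\partial U|\le|S|$.

At most $2D$ blocks meet $S$. Any other block has all its white vertices on $M_1$ if it belongs to an array of $U$, and all its black vertices on $M_1$ otherwise. Therefore
\begin{align*}
T&\ge\frac{\nu(U)R(3L-2D)+(1-\nu(U))RL-2D\cdot3L}{2RL}\\
&\ge\frac12+\nu(U)-\frac{4D}{L}\ \ge\ \frac12+\mu(U)-\frac1t .
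\end{align*}
Counting the jobs on $M_2$ gives the same bound with $1-\mu(U)$.
\end{proof}

\begin{theorem}\label{nph}
For every fixed $m\ge3$, the problem $Qm|p_j=1,G=bisubquartic|C_{\max}$ is \emph{NP}-hard, even if $s_1=s_2$ and $s_3=\dots=s_m$.
\end{theorem}

\begin{proof}
Take an instance of \texttt{Minimum Bisection} with an even number $h$ of vertices and bound $\kappa\ge1$. Replace every edge by $m-2$ parallel edges, and apply Lemma~\ref{gadget} with unit weights and $t=2h+\kappa$. If the required bisection exists, then $C^*_{\max}\le1+1/t$. Conversely, a schedule of length at most $1+1/t$ gives a set $U$ that cuts at most $\kappa(1+1/t)<\kappa+1$ original edges. It has $\beta(U)\le\frac12+\frac2t<\frac12+\frac1h$, so $|U|=h/2$.
\end{proof}

The next proof uses the familiar recursion by which balanced separators approximate width parameters (cf.\ \cite{bghk}).

\begin{theorem}\label{carv}
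Fix $m\ge3$ and $0<\varepsilon\le1/2$. Suppose that the problem of Theorem~\ref{nph}, restricted to $s_1=s_2$ and $s_3=\dots=s_m$, has a polynomial $(3/2-\varepsilon)$-approximation algorithm. Then the carving-width of cubic graphs can be approximated within a constant factor in polynomial time.
\end{theorem}

\begin{proof}
Let $t=\lceil5/\varepsilon\rceil$ and $\delta=1/t$. We first obtain a polynomial procedure with the following property.
\begin{quote}
$(\ast)$ Given $H,\omega,\kappa$ such that some set $U$ has $|\partial U|\le\kappa$ and $\beta(U)\le\frac12+\delta$, it returns a set $U'$ with $|\partial U'|\le2m\kappa$ and $\beta(U')\le1-\delta$.
\end{quote}
Indeed, the instance of Lemma~\ref{gadget} has $C^*_{\max}\le1+2\delta$. The assumed algorithm finds a schedule of length at most $(\frac32-\varepsilon)(1+2\delta)\le\frac32-2\delta$, and part (ii) of the lemma gives $U'$.

Let $H$ be cubic with carving-width at most $k$. We build a carving of width at most $b=2mt^2k$. It suffices to divide any set $X$ with $|X|\ge2$ and $|\partial X|\le b$ into two nonempty parts, each with at most $b$ leaving edges. If $|\partial X|<3t$, split off one vertex; this works because $3t+3\le b$. Otherwise let $\omega(v)$ be the number of edges of $\partial X$ at $v$ for $v\in X$, and let $\omega(v)=0$ for $v\notin X$. Then $\mu(\{v\})\le\delta$ for every $v$.

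We claim that $(\ast)$ applies with $\kappa=tk$. Start with $U=\emptyset$. While $\mu(U)<\frac12-\delta$, add to $U$ an inclusion-minimal member $Z$ of an optimal carving with $\mu(Z\setminus U)\ge\delta$. Such a $Z$ is a singleton or a union of two smaller members, so $\mu(Z\setminus U)\le2\delta$. After at most $t$ steps we have $\beta(U)\le\frac12+\delta$ and $|\partial U|\le tk$, as claimed.

Let $U'$ be the set returned by $(\ast)$. Both $X\cap U'$ and $X\setminus U'$ have positive weight, and each has at most $(1-\delta)|\partial X|+2mtk\le b$ leaving edges.

We run this construction for $k=1,2,\dots$, abandoning $k$ as soon as the procedure fails to return a set as in $(\ast)$. The first completed carving has width at most $2mt^2$ times the optimum.
\end{proof}

We now use either of two external results. The first is from a recent preprint, which itself builds on the recent constant-factor hardness of \texttt{Uniform Sparsest Cut}. The second is older but conditional.

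\begin{description}
\item[(B)] (Bonnet \cite{bonnet}.) For every fixed $r>1$ it is NP-hard to approximate the carving-width of cubic bipartite graphs within a factor of $r$.
\item[(RST)] (Raghavendra, Steurer and Tulsiani \cite{rst}, Theorem~3.5 with $q=2$; see also Remark~3.4 there.) Consider graphs with edge weights of total 1, and measure vertex sets by their normalized volume. Assume the Small-Set Expansion Hypothesis. For every $\delta'>0$ there is $c>0$ such that, for all small $\eta>0$, it is NP-hard to distinguish two cases. In the first, some set of measure $\frac12$ has cut weight at most $2\eta$. In the second, all sets of measure in $[\delta',1-\delta']$ have cut weight at least $c\sqrt\eta$.
\end{description}

\begin{corollary}\label{tight}
Given either \emph{(B)} or the Small-Set Expansion Hypothesis, the algorithm supposed in Theorem~\ref{carv} does not exist unless $\mathrm P=\mathrm{NP}$.
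\end{corollary}

\begin{proof}
With (B) this is immediate. For the second alternative, use (RST) with $\delta'=\delta/2$, where $\delta$ is as in $(\ast)$, and with $\eta$ so small that $4m\eta<c\sqrt\eta$. We may assume that the number $h$ of vertices is large. Multiply the edge weights and the vertex measures by $h^3$, round down, and delete loops. This gives a multigraph with integer vertex weights. After rescaling, cut weights and measures have changed by $O(1/h)$. In the first case of (RST), procedure $(\ast)$ with $\kappa=\lceil2\eta h^3\rceil$ thus returns a set of measure in $[\delta',1-\delta']$ and cut weight at most $4m\eta+O(1/h)<c\sqrt\eta$. In the second case there is no such set.
\end{proof}

\section{Exact algorithm for $s_2=s_3=s_4$}\label{exact}

In this section $m=4$. The algorithm of \cite{fk} gives $M_1$ a maximum independent set, which may overload it unless it is very fast. We show that the load of $M_1$ can be lowered to the required size while the other three loads stay equal. The following observation is also used in Section~\ref{apx}.

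\begin{lemma}\label{bip}
Every bisubquartic graph has a 2-coloring $(A,B)$ with $|B|\le|A|\le3|B|+1$, and it can be found in linear time.
\end{lemma}

\begin{proof}
A component with sides of sizes $a\ge b$ has at least $a+b-1$ and at most $4b$ edges, so $a-b\le2b+1$. Insert the components one at a time, always adding the larger side to the currently smaller class. The difference between the classes never exceeds the largest value of $a-b$. The final smaller class $B$ contains a side of each component, so this value is at most $2|B|+1$.
\end{proof}

As in \cite{fk}, we use the theorem of Chen and Yen \cite{cy} in the following form. A bipartite graph with $\Delta\le3$ other than $K_{3,3}$, connected or not, has a 3-coloring whose class sizes differ by at most one. (For $\Delta\le2$ this is elementary.) Such a coloring can be found in linear time; see \cite[Section~2]{fk}. Case 2 below, in which only one class meets both sides of the graph, follows an idea of Lih and Wu \cite{lw}.

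\begin{lemma}\label{semi}
Let $G$ be bisubquartic and let $k$ be an integer with $\tau\le3k$ and $4k\le n$. Then $G$ has a coloring of type $[n-3k,k,k,k]$. Given a minimum vertex cover, it can be found in linear time.
\end{lemma}

\begin{proof}
If $k=0$, then $G$ has no edges. So let $k\ge1$.

\medskip\noindent\emph{Case} 1: $n\ge6k$.

Let $W$ be a minimum vertex cover. Each of its vertices has a neighbor outside $W$, so $\Delta(G[W])\le3$. We enlarge $W$ to size $3k$ while keeping this property. Call $u\notin W$ \emph{blocked} if it has degree 4 or is adjacent to a vertex of degree 3 in $G[W]$. Any other vertex outside $W$ may be added.

Let every vertex of $W$ share one unit of charge equally among its neighbors outside $W$, if it has any. A blocked vertex receives at least $1/4$ from each of four neighbors, or a whole unit from one neighbor. Hence at most $|W|$ vertices are blocked. As long as $|W|<3k\le n/2$, some vertex outside $W$ is not blocked. Blocked vertices stay blocked, so a single scan brings $W$ to size $3k$.

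If $G[W]\ne K_{3,3}$, the Chen--Yen theorem finishes the proof. Otherwise $k=2$; let the sides of $G[W]$ be $\{a_1,a_2,a_3\}$ and $\{b_1,b_2,b_3\}$. Each of these vertices has at most one neighbor outside $W$. Let $u$ be the outside neighbor of $a_1$ if there is one, and otherwise any outside vertex not adjacent to $b_1$. In both cases $ub_1$ is not an edge. Take the classes $\{a_2,a_3\}$, $\{b_2,b_3\}$ and $\{b_1,u\}$. The remaining vertices are independent.

\medskip\noindent\emph{Case} 2: $4k\le n<6k$.

Take $(A,B)$ from Lemma~\ref{bip}. Then $k\le|B|<3k$, so $|B|=jk+p$ with $j\in\{1,2\}$ and $0\le p<k$. Put $q=k-p$. It suffices to find an independent set $X$ with $p$ vertices in $B$ and $q$ in $A$. Indeed, $B\setminus X$ then divides into $j$ classes of size $k$, and $A\setminus X$ divides into $2-j$ classes of size $k$ and one of size $n-3k$. For $p=0$ there is nothing to do, so let $p\ge1$ and hence $k\ge2$.

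Suppose that $j=2$, so $|A|\ge|B|=2k+p$. If $q\le k/2$, any $q$ vertices of $A$ have at least $p$ common non-neighbors in $B$. Otherwise $p<k/2$, and any $p$ vertices of $B$ have at least $2k-3p\ge q$ common non-neighbors in $A$.

Suppose that $j=1$, so $|A|\ge2k+q$. Choose $q$ vertices of $A$ in turn, each time taking one with the fewest new neighbors. Consider a step at which the vertices already chosen have $r$ neighbors in total. The other $k+p-r$ vertices of $B$ send at most $4(k+p-r)$ edges to the more than $2k$ unchosen vertices of $A$. So the number of new neighbors is either zero or strictly less than
\[
2+\frac{2(p-r)}k\le2+\max\{p-r,0\}.
\]
Thus $r$ grows to at most $\max\{r,p\}+1$. After $q$ steps $r\le p+q=k$, and $p$ vertices of $B$ remain available for $X$. Keeping the vertices of $A$ in five buckets, according to their numbers of new neighbors, gives linear time.
\end{proof}

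\begin{algorithm}[ht]
\caption{Four machines with $s_2=s_3=s_4$}
\textbf{Input:} a bisubquartic graph $G$ and speeds $s_1\ge s_2=s_3=s_4$.\\
\textbf{Output:} an optimal schedule.
\begin{enumerate}
\item Find a minimum vertex cover of $G$ and its size $\tau$.
\item Find the least $T$ with $\lfloor Ts_1\rfloor+3\lfloor Ts_2\rfloor\ge n$ and $3\lfloor Ts_2\rfloor\ge\tau$. Put $k=\lfloor Ts_2\rfloor$.
\item Add isolated dummy vertices until there are $n'=\max\{n,4k\}$ vertices.
\item Find a coloring of type $[n'-3k,k,k,k]$ by Lemma~\ref{semi}. Delete the dummies and assign the classes to $M_1,\dots,M_4$ in this order.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{opt}
For every bisubquartic graph and all speeds $s_1\ge s_2=s_3=s_4$, \emph{\texttt{Algorithm 1}} finds an optimal schedule in $O(n^{1.5})$ time.
\end{theorem}

\begin{proof}
In any schedule the jobs outside $M_1$ form a vertex cover. So $C^*_{\max}$ satisfies both inequalities of Step 2, and $T\le C^*_{\max}$. The schedule found has length at most $T$, because $n'-3k=\max\{n-3k,k\}\le\lfloor Ts_1\rfloor$. The value $T$ is one of the numbers $j/s_1$ and $j/s_2$ with $j\le n$, so $k\le n$. Step 1 dominates the running time.
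\end{proof}

\section{Algorithm for arbitrary speeds}\label{apx}

Fix $m\ge3$. Following the dual approximation method \cite{hs}, we test a trial length $T$. Put
\[
k_i=\lfloor Ts_i\rfloor,\qquad c_i=\lfloor3k_i/2\rfloor=k_i+\lfloor k_i/2\rfloor .
\]
Assuming that some coloring fits $(k_1,\dots,k_m)$, we must find one that fits $(c_1,\dots,c_m)$.

When the first machine does not dominate, it is enough to give each side of a 2-coloring its own group of machines. Schedules of this kind are used in \cite{pk,pf}.

\begin{lemma}\label{groups}
Let $H$ be a bisubquartic graph with $N$ vertices, let $k_1\ge\dots\ge k_r\ge0$ be integers, and let $c_i=\lfloor3k_i/2\rfloor$. If $k_1+\dots+k_r\ge N$ and $c_2+\dots+c_r\ge\lfloor N/2\rfloor$, then a coloring that fits $(c_1,\dots,c_r)$ can be found in linear time.
\end{lemma}

\begin{proof}
Take $(A,B)$ from Lemma~\ref{bip}; we may assume $B\ne\emptyset$. Let $j$ be least such that $c_2+\dots+c_j\ge|B|$. We use colors $2,\dots,j$ for $B$ and the other colors for $A$.

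If $j=2$ and $k_2\ge2|B|+1$, then $c_1\ge3|B|+1\ge|A|$ and we are done. In all other cases
\[
|B|\ge k_2+\dots+k_j-\lfloor k_1/2\rfloor .
\]
For $j=2$ this follows from $|B|\ge\lceil k_2/2\rceil$. For $j\ge3$ the choice of $j$ gives $|B|\ge1+\lfloor k_2/2\rfloor+k_2+\dots+k_{j-1}$, and $1+\lfloor k_2/2\rfloor+\lfloor k_1/2\rfloor\ge k_j$. Hence the colors used for $A$ have total capacity at least
\[
N-(k_2+\dots+k_j)+\lfloor k_1/2\rfloor\ge N-|B|=|A|.\qedhere
\]
\end{proof}

When the first machine dominates, we must keep small both the set of jobs outside $M_1$ and the set of jobs outside $M_1$ and $M_2$. A \emph{split} of a graph is a partition $(I_1,I_2,S)$ of its vertices in which $I_1$ and $I_2$ are independent, while $S$ is arbitrary. Its parameters are
\[
w=|I_2|+|S|,\qquad y=|S| .
\]
For bisubquartic graphs nothing is lost by allowing edges inside $S$. This fact is closely related to Kosowski's theorem \cite{kos} that such graphs have a minimum-sum coloring with three colors, which can be found in polynomial time.

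\begin{lemma}\label{clean}
Any split of a bisubquartic graph can be transformed in linear time, without increasing $w$ or $y$, into one in which $S$ is independent and every vertex of $S$ has a neighbor in $I_1$.
\end{lemma}

\begin{proof}
Fix a 2-coloring $(A,B)$. Suppose that $v\in S\cap B$ has a neighbor in $S$. It has at most three other neighbors, so for some $i\in\{1,2\}$ it has at most one neighbor in $I_i$. Move $v$ to $I_i$, and move that neighbor, if it exists, to $S$. The result is a split in which neither $|I_1|$ nor $|I_2|$ has decreased. The neighbor lies in $A$, so $|S\cap B|$ has decreased. Thus $S$ is independent after at most $|B|$ such steps, each taking constant time if the candidates $v$ are kept in a queue. Finally, move to $I_1$ all vertices of $S$ with no neighbor in $I_1$.
\end{proof}

The next lemma is the main step. It uses Lagrangian relaxation and minimum cuts, as in the work of Hayrapetyan, Kempe, P\'al and Svitkina on unbalanced cuts \cite{hkps}. That method alone loses a factor of 2 in one of the two parameters. The degree bound, through inequality (\ref{key}) below, reduces the loss to $3/2$.

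\begin{lemma}\label{core}
Let $H$ be a bisubquartic graph with at most $n$ vertices, and let $K,Y\ge0$ be integers. Suppose that $H$ has a split with $w\le K$ and $y\le Y$. Then in $O(n^{1.5}\log^3n)$ time one can find a split satisfying one of the following:
\begin{enumerate}
\item[(a)] $w\le K$ and $y\le Y$;
\item[(b)] $w\le K$ and $2y\le3Y-1$;
\item[(c)] $2w\le3K-2$ and $y\le Y$.
\end{enumerate}
If $Y=0$, the split found satisfies \emph{(a)}.
\end{lemma}

\begin{proof}
For $\lambda>0$ call a split \emph{$\lambda$-optimal} if it minimizes $w+\lambda y$, or equivalently maximizes $(1+\lambda)|I_1|+\lambda|I_2|$. Take two copies of $H$ and join the two copies of each vertex. Splits of $H$ correspond to independent sets of this bipartite graph. Give weight $1+\lambda$ to the vertices of the first copy and $\lambda$ to those of the second. A $\lambda$-optimal split is then a maximum-weight independent set, which is found by one minimum cut computation. For rational $\lambda$ with $O(\log n)$ bits this takes $O(n^{1.5}\log^2n)$ time \cite{gr}.

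\medskip\noindent\emph{Two optimal splits.}
For $\lambda=1/(n+1)$ an optimal split minimizes $w$. If it has $y\le Y$, it satisfies (a), so assume that it has $y>Y$. For $\lambda=n+1$ an optimal split has $y=0$, because $H$ is bipartite. By $O(\log n)$ halvings we get an interval shorter than $1/n^2$, with an optimal split having $y>Y$ at its left end and one having $y\le Y$ at its right end.

The function $\lambda\mapsto\min(w+\lambda y)$ is concave and piecewise linear. Its breakpoints are fractions with denominators at most $n$, so they are at least $1/n^2$ apart. Our closed interval therefore contains exactly one breakpoint $\lambda$, and both splits are optimal for it.

A split is $\lambda$-optimal exactly when it is so on every component. Pass from one of our splits to the other, one component at a time. This yields $\lambda$-optimal splits $\sigma_1,\sigma_2$ that differ on a single component $J$, and whose parameters $(w_1,y_1)$, $(w_2,y_2)$ satisfy $y_1\le Y<y_2$. They have equal cost, so $w_1>w_2$. Put
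\[
\theta=\frac{Y-y_1}{y_2-y_1}\le\frac Y{y_2}.
\]
We have $(1-\theta)y_1+\theta y_2=Y$, and the optimal cost is at most $K+\lambda Y$. Hence
\begin{equation}\label{conv}
(1-\theta)w_1+\theta w_2\le K .
\end{equation}
In particular $w_2\le K$. If $Y=0$, then $\theta=0$ and $\sigma_1$ satisfies (a). If $2y_2\le3Y-1$, then $\sigma_2$ satisfies (b). So assume that $Y\ge1$ and $2y_2\ge3Y$. Then $\theta\le2/3$, and (\ref{conv}) gives
\begin{equation}\label{third}
w_1+2w_2\le3K,\quad\text{with equality only if }\theta=2/3 .
\end{equation}

\medskip\noindent\emph{The degree bound.}
Let $w_0$ and $y_0\le w_0$ be the common parameters of the two splits on $H-J$. Let $\gamma=|E(J)|-|V(J)|+1\ge0$. On $J$, the split $\sigma_1$ costs no more than the 2-coloring whose larger side is $I_1$. Thus
\[
2(w_1-w_0)\le|V(J)|=|E(J)|+1-\gamma .
\]
In $\sigma_2$ every vertex of $S$ has a neighbor in $I_2$, since otherwise moving it to $I_2$ would lower the cost. So at least $y_2-y_0$ edges of $J$ have both ends in $I_2\cup S$. This set covers all edges, and hence
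\[
|E(J)|\le4(w_2-w_0)-(y_2-y_0).
\]
Combining the two inequalities and using $y_0\le w_0$, we obtain
\begin{equation}\label{key}
2(2w_2-w_1)\ge y_2-1+w_0+\gamma .
\end{equation}
Since $y_2\ge2$, the integer $2w_2-w_1$ is at least 1. By (\ref{third}),
\[
2w_1=(w_1+2w_2)-(2w_2-w_1)\le3K-1 .
\]
Thus $\sigma_1$ satisfies (c) unless $w_1+2w_2=3K$ and $2w_2-w_1=1$.

In that remaining case $\theta=2/3$, so $y_2-y_1\ge3$, while (\ref{key}) gives $y_2+w_0+\gamma\le3$. Therefore $y_2=3$, $y_1=0$, $Y=2$ and $w_0=\gamma=0$. This means that $J$ is a tree and all other vertices are isolated. We now find a split satisfying (a) by dynamic programming. Root the tree. For each rooted subtree, each of the three positions of its root and each $y\in\{0,1,2\}$, store the least possible $w$. The tables have constant size, so the computation takes linear time.
\end{proof}

We can now state the test. Write
\[
K=\sum_{i=2}^mk_i,\qquad K'=\sum_{i=2}^mc_i,\qquad Y=\sum_{i=3}^mk_i,\qquad Y'=\sum_{i=3}^mc_i .
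\]
Since $2c_i\ge3k_i-1$, we have
\begin{equation}\label{round}
2K'\ge3K-m+1,\qquad 2Y'\ge3Y-m+2 .
\end{equation}
Call a split \emph{good} if either $w\le K$ and $y\le Y'$, or $w\le K'$ and $y\le Y$.

\begin{algorithm}[ht]
\caption{Test of a trial length for arbitrary speeds}
\textbf{Input:} a bisubquartic graph $G$ and integers $k_1\ge\dots\ge k_m\ge0$.\\
\textbf{Output:} a coloring that fits $(c_1,\dots,c_m)$, or failure.
\begin{enumerate}
\item If $k_1+K<n$, fail. Set the isolated vertices aside, to be put into the unused capacity at the end. From now on $G$ and $n$ refer to the remaining graph. If $n<3m$, use exhaustive search and stop.
\item If $K'\ge\lfloor n/2\rfloor$, apply Lemma~\ref{groups} to $G$ and stop.
\item Find a maximum independent set $I$. If $K<\tau$, fail. If $Y'\ge\lfloor\tau/2\rfloor$, assign $M_1\leftarrow I$, apply Lemma~\ref{groups} to $G-I$ and $(k_2,\dots,k_m)$, and stop.
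\item Let $g=\min\{Y,\max\{m-4,0\}\}$. For every set $Z$ of $g$ vertices, run the procedure of Lemma~\ref{core} on $G-Z$ with bounds $K-g$ and $Y-g$, and add $Z$ to the part $S$ of the result. If no good split arises, fail.
\item Apply Lemma~\ref{clean} to a good split, obtaining $(I_1,I_2,S)$. Assign $M_1\leftarrow I_1$ and $M_2\leftarrow I_2$.
\item If $|S|>Y$, distribute $S$ among $M_3,\dots,M_m$ with at most $c_i$ jobs on $M_i$, and stop.
\item Divide $S$ into sets $S_3,\dots,S_m$ with $|S_i|\le k_i$, and assign $M_i\leftarrow S_i$. For $i=3,\dots,m$: while $M_2$ has more than $c_2$ jobs and $M_i$ has fewer than $c_i$, move a job with no neighbor in $S_i$ from $M_2$ to $M_i$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{test}
If \emph{\texttt{Algorithm 2}} does not fail, it returns a coloring that fits $(c_1,\dots,c_m)$. It does not fail if some coloring fits $(k_1,\dots,k_m)$.
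\end{lemma}

\begin{proof}
The test in Step 1 ensures that there is room for the isolated vertices. Step 2 is correct by Lemma~\ref{groups}.

If Step 3 is reached, then $2K'\le n-2$, so $3K\le n+m-3$ by (\ref{round}). Hence
\[
2c_1\ge3(n-K)-1\ge2n-m+2 .
\]
As $n\ge3m$, we get $\alpha(G)\le4n/5\le n-3m/5\le c_1$. From here on, then, $M_1$ can take any independent set. The graph $G-I$ has $\tau\le K$ vertices, so Step 3 is correct by Lemma~\ref{groups}.

If Step 4 is reached, then $2Y'\le\tau-2\le k_2+Y-2$. On the other hand, $2Y'\ge2Y+k_3-1\ge Y+2k_3-1$. Thus $2k_3<k_2$, and so
\begin{equation}\label{small}
3k_3\le c_2 .
\end{equation}
The split obtained in Step 5 is still good. If $y>Y$, then $y\le Y'$ and $|I_2|=w-y<K-Y=k_2$, so Step 6 is correct.

In Step 7 we have $y\le Y$ and $w\le K'$. Each vertex of $S$ has a neighbor in $I_1$, hence at most three neighbors in $I_2$. By (\ref{small}), at most $3k_i\le c_2$ jobs on $M_2$ have a neighbor in $S_i$. So the job to be moved always exists. The moved jobs all come from $I_2$, so the loads stay independent. At the end either $M_2$ has at most $c_2$ jobs, or $M_3,\dots,M_m$ are all full. In the latter case $M_2$ has $w-Y'\le c_2$ jobs as well. This proves the first statement.

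Now suppose that some coloring fits $(k_1,\dots,k_m)$. Then Steps 1 and 3 do not fail. Merging colors $3,\dots,m$ gives a split with $w\le K$ and $y\le Y$. If $y<g$, move vertices to $S$, first from $I_2$ and then from $I_1$, until $y=g$. The value of $w$ stays the same or becomes $g\le K$. So we may take a set $Z\subseteq S$ of size $g$, and for this $Z$ the hypothesis of Lemma~\ref{core} holds in Step 4.

Let $w,y$ now be the parameters of the split of $G$ that Step 4 produces from $Z$. In outcome (a) this split is good. This covers the case $g=Y$, so we may assume that $g\ge m-4$. In outcome (b) we have $w\le K$ and, by (\ref{round}),
\[
2y\le3Y-g-1\le3Y-m+3\le2Y'+1 .
\]
In outcome (c) we have $y\le Y$ and
\[
2w\le3K-g-2\le3K-m+2\le2K'+1 .
\]
By integrality the split is good in both cases, so Step 4 does not fail.
\end{proof}

\begin{theorem}\label{main}
For every fixed $m\ge3$ and arbitrary speeds, the problem $Qm|p_j=1,G=bisubquartic|C_{\max}$ has a polynomial $3/2$-approximation algorithm. It runs in $O(n^{1.5}\log^4n)$ time for $m\in\{3,4\}$, and in $O(n^{m-2.5}\log^4n)$ time for $m\ge5$.
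\end{theorem}

\begin{proof}
The optimum is one of the numbers $j/s_i$ with $1\le j\le n$ and $1\le i\le m$. Sort these numbers together with 0. \texttt{Algorithm 2} fails for $T=0$, and by Lemma~\ref{test} it succeeds for every $T\ge C^*_{\max}$. A binary search that keeps a failing lower end and a succeeding upper end finds consecutive values $T^-<T$ such that the test fails at $T^-$ and succeeds at $T$. Then $T^-<C^*_{\max}$, so $T\le C^*_{\max}$. The schedule found for $T$ has length at most
\[
\max_i\frac{c_i}{s_i}\le\frac32T\le\frac32C^*_{\max}.
\]

There are $O(\log n)$ tests. Each is dominated by at most $n^{\max\{m-4,0\}}$ calls of the procedure of Lemma~\ref{core}, whose time bound holds whether or not the assumed split exists.
\end{proof}

\section{Final remarks}

Theorem~\ref{main} and Corollary~\ref{tight} show that, under the assumptions of the corollary and $\mathrm P\ne\mathrm{NP}$, the best constant ratio attainable in polynomial time is exactly $3/2$ for every fixed $m\ge3$. On four machines this is already the best ratio in the case $s_3=s_4$, for which $32/15$ was given in \cite{fk}. The algorithms of Theorems~\ref{opt} and~\ref{main} do not depend on these assumptions.

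Three questions remain. First, the exponent in Theorem~\ref{main} grows with $m$, because Step 4 guesses $m-4$ jobs to make up for rounding. We do not know whether ratio $3/2$ is attainable when $m$ is part of the input. Second, in our hard instances $s_2/s_3$ grows with the size of the graph, so better ratios may exist for fixed speeds, as they do when $s_2=s_3=s_4$. Third, the exchange in Lemma~\ref{clean} needs $\Delta\le4$, and we leave open the best ratio for bipartite graphs of any larger fixed degree.

\end{document}
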